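\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\UU}{\mathrm{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
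\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Successive Refinement on Manifolds under Squared Error Distortion: Rigidity of the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which manifolds can carry a source that is successively refinable under squared error. Sources have a finite second moment and a density on a connected, properly embedded $C^2$ submanifold of $\bbR^n$.
First, a necessary condition is derived for almost everywhere positive densities: the squared distance from any point of the manifold, written in tangent coordinates, must be the cumulant generating function of an infinitely divisible law.
Second, the hypersurfaces that carry a refinable source with such a density are shown to be exactly the spheres, the hyperplanes, and the round cylinders.
Third, Grassmannians, rotation groups, and unitary groups are classified. For example, a uniformly random rotation of $\bbR^3$ is refinable, whereas no density on the rotations of $\bbR^4$ is.
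\end{abstract}

\section{Introduction}

Let $\sfX_R$ be uniform on the sphere
\begin{equation}
\bbS^{n-1}(R)=\{x\in\bbR^n:\|x\|=R\}.
\end{equation}
Dytso and Cardone~\cite{DC} computed the rate-distortion function of $\sfX_R$ under squared error, for which a lower bound had been given in~\cite{RKB}. They found that it is within a factor $\frac{n-1}{n}$ of the Gaussian one. Their result has since been extended to perception constraints~\cite{ZHC}, and a related problem with geodesic distortion has been solved on compact homogeneous manifolds~\cite{Wu}.

The Gaussian source is also \emph{successively refinable}: an optimal coarse description can be completed to an optimal fine one at no cost in rate~\cite{Koshelev,EC,Rimoldi}. Under squared error, this property can fail for Gaussian mixtures~\cite{CB}, although for scalar sources the loss is at most half a bit~\cite{LB}. For abstract alphabets, the rate region is given in~\cite{Effros} and its optimality conditions in~\cite{KT}. These conditions involve the optimal test channels, which are unknown for almost every source on a manifold. Such sources arise, for example, in limited feedback, where subspaces are quantized~\cite{DLR} and beamforming directions are refined progressively~\cite{HWS}.

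The sphere shares this property with the Gaussian source. Indeed, the optimal test channels in~\cite{DC} are von Mises--Fisher laws. These are the exit laws of a Brownian motion with drift from concentric balls~\cite{HW,Kent,PY}, and so they can be chained. This observation raises the question studied here: does the surface have to be round? Could an ellipsoid, say, carry a refinable source if its density were chosen well?

We show that no positive density on any other compact connected hypersurface is refinable. The obstruction depends only on the shape of the support, and it can be checked without knowing the rate-distortion function. We are not aware of an earlier result that ties successive refinability to the curvature of the support.

\subsection{Problem Statement}
A \emph{manifold} is a connected $C^2$ submanifold $M\subseteq\bbR^n$ of dimension $d\ge1$, without boundary, that is a closed subset of $\bbR^n$. It is a \emph{hypersurface} if $d=n-1$. A \emph{source on $M$} is a random vector $\sfX$ with $\bbE[\|\sfX\|^2]<\infty$ that has a density $p$ with respect to the surface measure $\sigma$ of $M$. The source is \emph{positive} if $p>0$ $\sigma$-a.e. No regularity of $p$ is assumed.

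The rate-distortion function of $\sfX$ is
\begin{equation}
\sfR(D)=\inf_{P_{\sfY|\sfX}:\ \sfY\in\bbR^n,\ \bbE[\|\sfX-\sfY\|^2]\le D}I(\sfX;\sfY).
\end{equation}
We call $\sfX$ \emph{refinable} if, for all $D_1\ge D_2>0$, there is a Markov chain $\sfX\to\sfY_2\to\sfY_1$ such that, for $i=1,2$,
\begin{equation}
\label{eq:def}
\bbE[\|\sfX-\sfY_i\|^2]\le D_i,\qquad I(\sfX;\sfY_i)=\sfR(D_i).
\end{equation}
This is the single-letter condition for a two-layer code to be optimal at both layers~\cite{EC,Effros,KT}. If it holds whenever $D_1$ is below some $D_0>0$, we call $\sfX$ \emph{refinable at low distortion}. We want to know which manifolds carry a refinable source.

\subsection{Outline and Contributions}
Section~\ref{sec:prelim} collects facts on optimal test channels and infinitely divisible laws. Section~\ref{sec:main} contains the results. Section~\ref{sec:nec} gives a necessary condition on $M$ that is valid in every codimension. Section~\ref{sec:hyp} classifies the hypersurfaces that carry a positive refinable source. Section~\ref{sec:mat} treats Grassmannians and the groups $\SO(m)$ and $\UU(m)$, for arbitrary densities. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the two main proofs.

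\subsection{Notation}
Logarithms are natural, and $B(a,r)$ is an open ball in $\bbR^n$. The inner product $\langle\cdot,\cdot\rangle$ is extended bilinearly, and real linear maps are extended linearly, to $\bbC^n$. Matrices are regarded as real vectors with inner product $\re\tr(x^*y)$. The letter $C$ denotes a constant that may change from line to line.

\section{Preliminaries}
\label{sec:prelim}
We call a reconstruction $\sfY_\lambda$ \emph{$\lambda$-optimal} if it minimizes $I(\sfX;\sfY)+\lambda\bbE[\|\sfX-\sfY\|^2]$. For such a reconstruction, let
\begin{equation}
g_\lambda(z)=\Big(\frac\lambda\pi\Big)^{\frac d2}\rme^{-\lambda\|z\|^2},\quad
q_\lambda(x)=\bbE[g_\lambda(x-\sfY_\lambda)].
\end{equation}
We use the optimality conditions of Csisz\'ar~\cite{Csiszar}; see also~\cite[Thm.~4]{KT}.

\begin{lemma}
\label{lem:KKT}
If $\sfY_\lambda$ is $\lambda$-optimal, then
\begin{equation}
\label{eq:KKT}
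\int\frac{p(x)g_\lambda(x-y)}{q_\lambda(x)}\,\sigma(\rmd x)\le1,\qquad y\in\bbR^n.
\end{equation}
Let $S_\lambda$ be the set of $y$ for which equality holds. Then $\sfY_\lambda\in S_\lambda$ a.s., and for $y\in S_\lambda$ the integrand is the conditional density of $\sfX$ given $\sfY_\lambda=y$.
\end{lemma}

For $a\in M$, let $T_a$ be the tangent space, and let $\pi_a$ and $\pi_a^\perp$ be the orthogonal projections onto $T_a$ and $T_a^\perp$. For some $r\in(0,1]$, there is a $1$-Lipschitz $C^2$ map $h_a$ with values in $T_a^\perp$ whose graph
\begin{equation}
\label{eq:graph}
\{a+v+h_a(v):v\in T_a,\ \|v\|<r\}
\end{equation}
lies in $M$ and contains $M\cap B(a,r)$. Moreover,
\begin{equation}
\label{eq:II}
h_a(v)=\tfrac12\II_a(v)+o(\|v\|^2),
\end{equation}
where the quadratic map $\II_a$ is the second fundamental form. Both $r$ and the remainder in~\eqref{eq:II} are uniform for $a$ in a compact set. The trace of $\II_a$ is the mean curvature vector $H_a$. The squared distance from $a$, in tangent coordinates, is
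\begin{equation}
\Psi_a(v)=\|v\|^2+\|h_a(v)\|^2.
\end{equation}

We say that $M$ is \emph{divisible at $a$} if there are $\rho\in(0,r]$ and an infinitely divisible law $\mu_a$ on $T_a$ such that
\begin{equation}
\label{eq:div}
\log\int\rme^{\langle v,w\rangle}\mu_a(\rmd w)=\Psi_a(v),\quad v\in T_a,\ \|v\|<\rho.
\end{equation}
We say that $M$ is \emph{divisible} if this holds at every point, with a common $\rho$ on each compact subset of $M$.

\begin{lemma}
\label{lem:Levy}
Let $M$ be divisible at $a$, let $\nu_a$ be the L\'evy measure of $\mu_a$, and set
\begin{equation}
\label{eq:G}
G_a(v)=\!\int\!\Big(\rme^{\langle v,w\rangle}-1-\langle v,w\rangle-\frac{\langle v,w\rangle^2}{2}\Big)\nu_a(\rmd w).
\end{equation}
Then the following hold:
\begin{itemize}
\item if $v\in T_a+\rmi T_a$ and $\rme^{\langle v,w\rangle}$ is $\mu_a$-integrable, then its integral is $\exp(\langle v,v\rangle+G_a(v))$;
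\item $G_a$ is holomorphic on $\{\|\re v\|<\rho\}$, and it equals $\|h_a(v)\|^2$ at the real points of this set;
\item for every $v\in T_a$,
\begin{align}
\textstyle\int\langle v,w\rangle^2\nu_a(\rmd w)&\le2\|v\|^2,\label{eq:m2}\\
\textstyle\int\langle v,w\rangle^3\nu_a(\rmd w)&=0,\label{eq:m3}\\
\textstyle\int\langle v,w\rangle^4\nu_a(\rmd w)&=6\|\II_a(v)\|^2.\label{eq:m4}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
By the L\'evy--Khintchine formula for exponential moments~\cite[Thm.~25.17]{Sato}, the integral in~\eqref{eq:G} converges whenever $\rme^{\langle v,w\rangle}$ is $\mu_a$-integrable, and the cumulant generating function is $G_a$ plus a polynomial of degree at most two. The quadratic part of this polynomial is $\frac12\int\langle v,w\rangle^2\nu_a(\rmd w)$ plus a nonnegative Gaussian term. The claims follow by comparing Taylor coefficients with $\Psi_a(v)=\|v\|^2+\frac14\|\II_a(v)\|^2+o(\|v\|^4)$.
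\end{proof}

\noindent{\bf Example.} For a hyperplane, $\Psi_a(v)=\|v\|^2$ and $\mu_a$ is Gaussian. For the unit sphere,
\begin{equation}
\Psi_a(v)=2-2\sqrt{1-\|v\|^2},
\end{equation}
and $\mu_a$ is a normal inverse Gaussian law. The parabola $x_2=x_1^2$ is not divisible at its vertex. There we would have $G_a(v)=v^4$, so $\nu_a$ would have a positive fourth moment and a vanishing sixth moment.

\section{Main Results}
\label{sec:main}

\subsection{A Necessary Condition in Every Codimension}
\label{sec:nec}
Our first result, proved in Section~\ref{sec:proof1}, removes the density from the problem.

\begin{theorem}
\label{thm:div}
Let $\sfX$ be a source on $M$ that is refinable at low distortion.
\begin{enumerate}
\item If $\sfX$ is positive, then $M$ is divisible.
\item If $M$ is real analytic, then $M$ is divisible at every Lebesgue density point of the set $\{p>0\}\subseteq M$.
\end{enumerate}
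\end{theorem}

The law $\mu_a$ has a coding interpretation. It is a limit, as $\lambda\to\infty$, of the rescaled correction that is added to a reconstruction near $a$ when the multiplier grows from $\lambda$ to $\lambda+1$. It is infinitely divisible because this step can be split into smaller steps.

\subsection{Hypersurfaces}
\label{sec:hyp}
In codimension one, the condition in Theorem~\ref{thm:div} determines the answer completely. The proof is in Section~\ref{sec:proof2}.

\begin{theorem}
\label{thm:hyp}
For a hypersurface $M\subset\bbR^n$, $n\ge2$, the following are equivalent:
\begin{enumerate}
\item some positive source on $M$ is refinable;
\item some positive source on $M$ is refinable at low distortion;
\item $M$ is divisible;
\item $M$ is a hyperplane or, up to a rigid motion,
\begin{equation}
\label{eq:cyl}
M=\bbS^{k}(R)\times\bbR^{n-1-k}
\end{equation}
for some $R>0$ and $1\le k\le n-1$.
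\end{enumerate}
\end{theorem}

Thus, every such hypersurface is the support of a Gaussian vector, of a uniform vector on a sphere, or of an independent pair of these. The compact case characterizes the sphere.

\begin{corollary}
A compact hypersurface carries a positive refinable source if and only if it is a round sphere.
\end{corollary}

\subsection{Subspaces and Rotations}
\label{sec:mat}
In higher codimension there are further examples. For $\bbF\in\{\bbR,\bbC\}$ and $1\le k\le m-1$, we identify the Grassmannian $\Gr(k,\bbF^m)$ with the set of orthogonal projections of rank $k$. The squared error between two of its points is then twice the squared chordal distance.

\begin{prop}
\label{prop:pos}
The uniform distributions on $\bbS^{n-1}(R)$, $n\ge2$, and on $\Gr(1,\bbF^m)$, $m\ge2$, are refinable.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:pos}.
\end{proof}

\begin{theorem}
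\label{thm:mat}
Let $M$ be $\Gr(k,\bbF^m)$, $\SO(m)$ with $m\ge2$, or $\UU(m)$. The uniform distribution on $M$ is refinable if
\begin{itemize}
\item $M=\Gr(k,\bbF^m)$ with $k\in\{1,m-1\}$, or
\item $M$ is one of $\SO(2)$, $\SO(3)$, and $\UU(1)$.
\end{itemize}
In every other case, no source on $M$, positive or not, is refinable at low distortion.
\end{theorem}
\begin{proof}
Refinability is preserved by isometries and dilations. The map $x\mapsto I_m-x$ takes $\Gr(m-1,\bbF^m)$ to $\Gr(1,\bbF^m)$, and $\SO(2)$ and $\UU(1)$ are circles. If $x,y\in\SO(3)$ correspond to unit quaternions $\omega,\zeta\in\bbR^4$, then $\tr(x^*y)=4\langle\omega,\zeta\rangle^2-1$, so that $\|x-y\|=2\|\omega\omega^*-\zeta\zeta^*\|$. Hence $\SO(3)$ is a dilated copy of $\Gr(1,\bbR^4)$. The first claim now follows from Proposition~\ref{prop:pos}.

In the other cases, suppose that some source is refinable at low distortion. By Theorem~\ref{thm:div}, $M$ is divisible at some point $a$. By homogeneity, we may take $a=I_m$ for the groups and $a=\mathrm{diag}(I_k,0)$ for the Grassmannians. Differentiating $x^*x=I_m$ or $x^2=x$ twice gives, respectively, $\II_a(v)=v^2$ and $\II_a(v)=2(I_m-2a)v^2$. Therefore, \eqref{eq:m4} reads
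\begin{equation}
\label{eq:quartic}
\int\langle v,w\rangle^4\nu_a(\rmd w)=c\tr(v^4),\qquad v\in T_a,
\end{equation}
with $c>0$. In terms of the matrix units $E_{jl}$, define $v_1,v_2\in T_a$ by
\begin{equation*}
v_j=\begin{cases}
E_{2j-1,2j}-E_{2j,2j-1},&\SO(m),\ m\ge4,\\
\rmi E_{jj},&\UU(m),\ m\ge2,\\
E_{j,k+j}+E_{k+j,j},&\Gr(k,\bbF^m),\ 2\le k\le m-2.
\end{cases}
\end{equation*}
Let $\Gamma$ be $M$ itself for the groups. For the Grassmannians, let $\Gamma$ be $\SO(k)\times\SO(m-k)$ if $\bbF=\bbR$ and $\UU(k)\times\UU(m-k)$ if $\bbF=\bbC$. In each case, $\Gamma$ is connected, it acts on $T_a$ by conjugation, and the orbit of each $v_j$ spans $T_a$.

Put $v=\gamma(t_1v_1+t_2v_2)\gamma^*$ in~\eqref{eq:quartic}, with $\gamma\in\Gamma$. Since $v_1v_2=v_2v_1=0$, the right side has no $t_1^2t_2^2$ term. It follows that
\begin{equation}
\langle\gamma v_1\gamma^*,w\rangle\,\langle\gamma v_2\gamma^*,w\rangle=0
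\end{equation}
for all $\gamma\in\Gamma$ and all $w$ in the support of $\nu_a$. For fixed $w$, both factors are analytic in $\gamma$, so one of them vanishes identically, and hence $w=0$. Thus $\nu_a=0$, which contradicts~\eqref{eq:quartic}.
\end{proof}

\begin{rem}
These results concern exact optimality in~\eqref{eq:def}, and they do not quantify the rate loss. We also do not claim that divisibility is sufficient in higher codimension, or that every density on a sphere is refinable.
\end{rem}

\section{Proof of Theorem~\ref{thm:div}}
\label{sec:proof1}
We begin with two facts that hold for any family of $\lambda$-optimal reconstructions as $\lambda\to\infty$. Note that $\sfY_\lambda\to\sfX$ in mean square, since $\lambda\bbE[\|\sfX-\sfY_\lambda\|^2]\le\sfR(\delta)+\lambda\delta$ for every $\delta>0$.

\begin{lemma}
\label{lem:dens}
We have $q_\lambda\to p$ in $L^1(\sigma)$ on every compact subset of $M$.
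\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:dens}.
\end{proof}

The second fact locates the reconstruction relative to $M$. We write $\bar y$ for the point of $M$ nearest to $y$.

\begin{lemma}
\label{lem:normal}
Fix a ball $B$. Set
\begin{equation}
\epsilon_\lambda(y)=\|4\lambda(y-\bar y)-H_{\bar y}\|,\qquad y\in S_\lambda\cap B,
\end{equation}
and $\epsilon_\lambda(y)=0$ elsewhere. Then $\epsilon_\lambda\le C$ for all large $\lambda$, and $\bbE[\epsilon_\lambda(\sfY_\lambda)]\to0$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:normal}.
\end{proof}

Now let $\sfX$ be refinable at low distortion, and let $a$ be a density point of $\{p>0\}$. For a positive source, this is an arbitrary point of $M$. Take $r$ as in~\eqref{eq:graph} and an orthonormal basis $e_1,\dots,e_d$ of $T_a$. By~\eqref{eq:II}, there is $\eta\in(0,r/16]$ such that each of the $2d$ balls
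\begin{equation}
\label{eq:balls}
B\big(a\pm\eta e_l,\ \eta/(8\sqrt d)\big)
\end{equation}
meets $\{p>0\}$ in a set of positive measure. For a positive source, one $\eta$ serves all $a$ in a compact set. Let $\rho_0=\eta/(4\sqrt d)$.

\begin{lemma}
\label{lem:limit}
For every $s>0$, there is a measure $\mu$ on $T_a$ with $\int\rme^{\rho_0\|w\|}\mu(\rmd w)<\infty$ such that
\begin{equation}
\label{eq:limit}
\int\rme^{\langle x-a,w\rangle}\mu(\rmd w)=\rme^{s\|x-a\|^2}
\end{equation}
for $\sigma$-a.e.\ $x\in\{p>0\}\cap B(a,\rho_0)$.
\end{lemma}
\begin{proof}
\emph{Step 1: two nearby layers.}
The function $\sfR$ is finite and convex on $(0,\infty)$, and $\sfR(0^+)=\infty$ because $\sfX$ has no atoms. Hence $\sfR(D)+\lambda D$ has a minimizer $D_\lambda>0$. This minimizer is nonincreasing in $\lambda$ and tends to zero, and a reconstruction that attains $\sfR(D_\lambda)$ is $\lambda$-optimal. By~\eqref{eq:def}, there are therefore $\lambda_j\to\infty$ and Markov chains $\sfX\to\sfY_j'\to\sfY_j$ in which $\sfY_j$ is $\lambda_j$-optimal and $\sfY_j'$ is $\lambda_j'$-optimal, where $\lambda_j'=\lambda_j+s$.

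We write $q_j,S_j,\epsilon_j$ and $q_j',S_j',\epsilon_j'$ for the associated objects, with $B=B(a,r)$. By Lemma~\ref{lem:dens}, we may pass to a subsequence along which $q_j'/q_j\to1$ a.e.\ on $\{p>0\}$.

By the Markov property, the law of $\sfX$ given $\sfY_j$ is an average of its laws given $\sfY_j'$. Thus, by Lemma~\ref{lem:KKT}, almost every value $y$ of $\sfY_j$ has three properties: $y\in S_j$; $\sfY_j'\in S_j'$ a.s.\ given $\sfY_j=y$; and
\begin{equation}
\label{eq:Markov}
\frac{g_{\lambda_j}(x-y)}{q_j(x)}=\frac{\bbE[g_{\lambda_j'}(x-\sfY_j')\mid\sfY_j=y]}{q_j'(x)}
\end{equation}
for a.e.\ $x\in\{p>0\}$. For every $\delta>0$, we have $\liminf_j\bbP[\sfY_j\in B(a,\delta)]\ge\bbP[\sfX\in B(a,\delta)]>0$. By Lemma~\ref{lem:normal}, Markov's inequality, and a diagonal argument, we can select values $y_j\to a$ with the three properties such that
\begin{equation}
\label{eq:select}
\epsilon_j(y_j)+\bbE_j[\epsilon_j'(\sfY_j')]\to0,
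\end{equation}
where $\bbE_j$ denotes expectation given $\sfY_j=y_j$.

\emph{Step 2: rescaling.}
Let $\sfW_j=2\lambda_j'(\sfY_j'-y_j)$. Expanding the square in~\eqref{eq:Markov} gives
\begin{equation}
\label{eq:rescaled}
\bbE_j\Big[\rme^{\langle x-y_j,\sfW_j\rangle-\frac{\|\sfW_j\|^2}{4\lambda_j'}}\Big]
=\Big(\frac{\lambda_j}{\lambda_j'}\Big)^{\!\frac d2}\frac{q_j'(x)}{q_j(x)}\,\rme^{s\|x-y_j\|^2}.
\end{equation}
Let $A_j$ be the event $\|\sfY_j'-y_j\|\le r/2$, and define
\begin{equation}
\mu_j(\cdot)=\bbE_j\Big[\rme^{-\|\sfW_j\|^2/(4\lambda_j')}\,1_{A_j}\,1\{\sfW_j\in\cdot\}\Big].
\end{equation}
If $\|x-y_j\|\le r/8$, then outside $A_j$ the exponent on the left of~\eqref{eq:rescaled} is at most $-\lambda_j'r^2/8$. Consequently, for a.e.\ $x\in\{p>0\}\cap B(a,r/8)$,
\begin{equation}
\label{eq:conv}
\int\rme^{\langle x-y_j,w\rangle}\mu_j(\rmd w)\to\rme^{s\|x-a\|^2}.
\end{equation}

\emph{Step 3: tightness.}
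On $A_j$, Lemma~\ref{lem:normal} gives
\begin{align}
\sfW_j&=2\lambda_j'(\bar\sfY_j'-\bar y_j)+\tfrac12\big(H_{\bar\sfY_j'}-H_{\bar y_j}\big)\notag\\
&\quad+O\big(\epsilon_j'(\sfY_j')+\epsilon_j(y_j)+1/\lambda_j\big),\label{eq:W}
\end{align}
and the last two terms are bounded. For large $j$, both $\bar\sfY_j'$ and $\bar y_j$ lie on the $1$-Lipschitz graph~\eqref{eq:graph}. Hence
\begin{equation}
\label{eq:cone}
\|w\|\le2\|\pi_aw\|+C\qquad\mu_j\text{-a.e.}
\end{equation}
In each ball in~\eqref{eq:balls}, choose a point $x_l^\pm$ at which~\eqref{eq:conv} holds. For large $j$ and $\mu_j$-a.e.\ $w$,
\begin{align}
\max_{l,\pm}\langle x_l^\pm-y_j,w\rangle
&\stackrel{\rm(a)}{\ge}\frac{\eta}{\sqrt d}\|\pi_aw\|-\frac{\eta}{4\sqrt d}\|w\|\\
&\stackrel{\rm(b)}{\ge}\rho_0\|w\|-C,
\end{align}
where (a) uses $y_j\to a$ and (b) uses~\eqref{eq:cone}. Summing~\eqref{eq:conv} over the points $x_l^\pm$ shows that $\int\rme^{\rho_0\|w\|}\mu_j(\rmd w)$ stays bounded. A subsequence of $\mu_j$ thus converges weakly to a measure $\mu$ on $\bbR^n$ that obeys the same bound. By uniform integrability, \eqref{eq:conv} becomes~\eqref{eq:limit}.

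\emph{Step 4: the limit is tangential.}
Fix $L>0$. On $A_j\cap\{\|\sfW_j\|\le L\}$, we have $\|\bar\sfY_j'-\bar y_j\|=O(1/\lambda_j)$ by~\eqref{eq:W}, and $\bar y_j\to a$. The derivative of $h_a$ vanishes at $0$, so the $\pi_a^\perp$ component of the first term in~\eqref{eq:W} tends to zero uniformly. The second term tends to zero uniformly because $H$ is continuous. The third tends to zero in mean by~\eqref{eq:select}. Therefore $\int_{\|w\|\le L}\|\pi_a^\perp w\|\,\mu_j(\rmd w)\to0$ for every $L$, and $\mu$ is carried by $T_a$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:div}. With $x=a+v+h_a(v)$ and $\|v\|<\rho:=\rho_0/2$, the identity~\eqref{eq:limit} reads
\begin{equation}
\label{eq:final}
\int\rme^{\langle v,w\rangle}\mu(\rmd w)=\rme^{s\Psi_a(v)}.
\end{equation}
For a positive source, this holds for a.e.\ such $v$, and so for all of them by continuity. For an analytic $M$, it holds on a set of positive measure, and so for all such $v$ by analyticity. Taking $v=0$ shows that $\mu$ is a probability measure. By~\eqref{eq:final}, the measure for $s=1$ is the $N$-fold convolution of the measure for $s=1/N$, for every $N$. It is thus infinitely divisible and satisfies~\eqref{eq:div}. This proves Theorem~\ref{thm:div}.

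\section{Proof of Theorem~\ref{thm:hyp}}
\label{sec:proof2}
The implication 1)~$\Rightarrow$~2) is trivial, and 2)~$\Rightarrow$~3) is Theorem~\ref{thm:div}.

For 4)~$\Rightarrow$~1), put the uniform distribution on the spherical factor and an independent standard Gaussian on the flat factor. Each is refinable, by Proposition~\ref{prop:pos} and by~\cite{EC}. If both factors are present, $\sfR(D)$ is the smallest sum of their two rate-distortion functions over all splits of $D$. These functions are convex, so an optimal split equalizes their slopes, and both shares can be taken nondecreasing in $D$. The product of the two Markov chains then satisfies~\eqref{eq:def}.

It remains to show 3)~$\Rightarrow$~4). From now on, $M$ is a divisible hypersurface. We first remove its flat directions.

\begin{lemma}
\label{lem:split}
If $\II_a(e)=0$ for some $a\in M$ and some unit vector $e\in T_a$, then $M=M'\times\bbR e$, where $M'$ is a point if $n=2$ and a divisible hypersurface of $e^\perp$ if $n>2$.
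\end{lemma}
\begin{proof}
By~\eqref{eq:m4}, $\nu_a$ is carried by $e^\perp$, so $G_a=\|h_a\|^2$ is constant on segments parallel to $e$. The same is true of $h_a$, which is continuous with values in a line. Hence every point of $M$ near $a$ is interior to a segment in $M$ parallel to $e$.

This argument shows that the closed set $\{b\in M:e\in T_b,\ \II_b(e)=0\}$ is open in $M$, so it equals $M$. It then shows that $\{t:b+te\in M\}$ is open and closed in $\bbR$ for each $b\in M$. Thus $M=M'\times\bbR e$ with $M'=M\cap e^\perp$. Finally, $M'$ is divisible because a marginal of an infinitely divisible law is infinitely divisible.
\end{proof}

By induction on $n$, it suffices to prove that $M$ is a sphere when $\II_a(v)\ne0$ for all $a$ and all $v\ne0$. We assume this for the rest of the section. Let $N_a$ be the unit normal in the direction of $\II_a(v)$, and write $h_a=f_aN_a$, so that $G_a=f_a^2$ near $0$.

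\begin{lemma}
\label{lem:compact}
$M$ is real analytic and bounds a compact convex set $\cC$.
\end{lemma}
\begin{proof}
By the Jordan--Brouwer theorem, $M$ separates $\bbR^n$ into two components. Let $\cC$ be the closure of the one into which $N$ points. It is closed, connected, and locally convex, so it is convex by Tietze's theorem~\cite{Valentine}.

For $b\in M$ and $0<\|v\|<\rho$, we have $f_b(v)>0$, and so $f_b=\sqrt{G_b}$ is analytic there. Since $\rho$ is locally uniform, every point of $M$ lies in such a punctured graph around a nearby point. Hence $M$ is analytic.

Suppose that $\cC$ is unbounded. Then $\cC+te\subseteq\cC$ for some unit vector $e$ and all $t\ge0$. Since $N$ is not constant, we can choose $a$ with $v:=\pi_ae\ne0$. Extend $f_a$ to the interior $\Omega$ of $\pi_a(\cC-a)$ by
\begin{equation}
f_a(u)=\min\{t:a+u+tN_a\in\cC\}.
\end{equation}
A tangent hyperplane parallel to $N_a$ can occur only over the boundary of $\Omega$, so $f_a$ is analytic on $\Omega$. For $t\ge0$, we have $tv\in\Omega$ and $0\le f_a(tv)\le t$.

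It follows that $t\mapsto\int\rme^{t\langle v,w\rangle}\mu_a(\rmd w)$ continues analytically along $[0,\infty)$. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point~\cite[Ch.~II, Thm.~5b]{Widder}. The integral is therefore finite for all $t\ge0$, and Lemma~\ref{lem:Levy} gives $G_a(tv)=f_a(tv)^2\le t^2$.

If $\nu_a$ charged $\{\langle v,w\rangle>0\}$, then $G_a(tv)$ would grow exponentially, by~\eqref{eq:G} and~\eqref{eq:m2}. Hence $\langle v,w\rangle\le0$ $\nu_a$-a.e., and~\eqref{eq:m3} forces $\langle v,w\rangle=0$ $\nu_a$-a.e. By~\eqref{eq:m4}, $\II_a(v)=0$, which is a contradiction.
\end{proof}

Next, we use the characteristic functions of the laws $\mu_a$ to extend $M$ into $\bbC^n$. Let $TM=\{(a,\xi):a\in M,\ \xi\in T_a\}$. The moment generating function of $\mu_a$, viewed as a law on $\bbR^n$, is $\exp\Psi_a(\pi_av)$ on a fixed ball, and this is continuous in $a$. Hence $a\mapsto\mu_a$ is weakly continuous. By~\cite[Lemma~7.7]{Sato}, $G_a(\rmi\xi)$ is then continuous on $TM$. From~\eqref{eq:G},
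\begin{equation}
\label{eq:ReG}
\re G_a(\rmi\xi)=\int\Big(\cos\langle\xi,w\rangle-1+\frac{\langle\xi,w\rangle^2}{2}\Big)\nu_a(\rmd w).
\end{equation}
The function $\cos u-1+u^2/2$ lies between two positive multiples of $\min(u^2,u^4)$. By~\eqref{eq:m4}, the quantity in~\eqref{eq:ReG} is thus positive for $\xi\ne0$. Also, replacing $\xi$ by $t\xi$, $t\ge1$, multiplies it by at least a fixed multiple of $t^2$. By compactness of $\{(a,\xi):\|\xi\|=1\}$, there is $c>0$ such that
\begin{equation}
\label{eq:lower}
\re G_a(\rmi\xi)\ge c^2\|\xi\|^2\qquad\text{if }\|\xi\|\ge1.
\end{equation}
In the other direction, \eqref{eq:m2} gives, for all $\xi$,
\begin{equation}
\label{eq:upper}
\re G_a(\rmi\xi)\le\|\xi\|^2,\qquad|G_a(\rmi\xi)|\le2\|\xi\|^2.
\end{equation}

For small $\xi\ne0$, the Taylor series of $f_a$ gives $f_a(\rmi\xi)=-\frac12\|\II_a(\xi)\|+O(\|\xi\|^3)$, which has a negative real part. Near such points, $f_a$ therefore equals $-\sqrt{G_a}$, with the principal square root. This formula continues $f_a$ holomorphically to a neighborhood of $\rmi T_a$ in $T_a+\rmi T_a$. We obtain a continuous map
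\begin{equation}
\label{eq:F}
F:TM\to\bbC^n,\qquad F(a,\xi)=a+\rmi\xi+f_a(\rmi\xi)N_a,
\end{equation}
with $\re f_a(\rmi\xi)\le0$. Parametrizing a complexification by the tangent bundle is a familiar device in geometry~\cite{LS}. Here, the positivity of $\nu_a$ is what makes the parametrization global.

\begin{lemma}
\label{lem:complex}
The set $V=F(TM)$ is a closed complex submanifold of $\bbC^n$ of dimension $n-1$, and $V\cap\bbR^n=M$. Near $F(a,\xi)$, it is the zero set of
\begin{equation}
\Phi_a(z)=\langle z-a,N_a\rangle-f_a(\pi_a(z-a)).
\end{equation}
\end{lemma}
\begin{proof}
Let $z=F(a,\xi)$. The point $\re z$ lies on the outer normal ray of $\cC$ at $a$. Hence
\begin{equation}
\label{eq:inverse}
a=\Pi(\re z),\qquad\xi=\pi_a(\im z),
\end{equation}
where $\Pi$ is the nearest point projection onto $\cC$. Thus $F$ is a homeomorphism onto $V$, and $V\cap\bbR^n=M$. Since $\|F(a,\xi)\|\ge\|\xi\|$, the map $F$ is proper and $V$ is closed.

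Fix $(a,\xi)$. The function $\Phi_a$ is holomorphic on an open set that contains the arc $\{F(a,t\xi):0\le t\le1\}$, and it vanishes on $M$ near $a$. For $(b,\zeta)\in TM$ close to $(a,\xi)$, this open set also contains the arc $\{F(b,t\zeta):0\le t\le1\}$. Therefore
\begin{equation}
\tau\mapsto\Phi_a\big(b+\tau\zeta+f_b(\tau\zeta)N_b\big)
\end{equation}
is holomorphic near the segment $[0,\rmi]$. It vanishes for small real $\tau$, because its argument is then a point of $M$ near $a$. So it vanishes at $\tau=\rmi$, that is, $\Phi_a(F(b,\zeta))=0$.

Hence $F$ maps an open neighborhood of $(a,\xi)$ continuously and injectively into $\{\Phi_a=0\}$. The latter is a holomorphic graph with the same real dimension as $TM$. By invariance of domain, the image is open in $\{\Phi_a=0\}$. It is also open in $V$, so the two sets agree near $F(a,\xi)$.
\end{proof}

The last lemma shows that $V$ is algebraic, by the argument behind Rudin's criterion~\cite{Rudin}, and then finds its degree.

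\begin{lemma}
\label{lem:sphere}
$M$ is a round sphere.
\end{lemma}
\begin{proof}
Choose coordinates in which a longest chord $[a_-,a_+]$ of $\cC$ lies on the last axis. This chord is normal to $M$ at both ends. Write $z=(z',z_n)\in\bbC^{n-1}\times\bbC$.

Let $\|\xi\|\ge1$, $f_a(\rmi\xi)=\alpha+\rmi\beta$, and $u=F(a,\xi)-a$. Then $\re u=\alpha N_a$ and $\im u=\xi+\beta N_a$, and
\begin{align}
2\|u'\|\|u\|&\stackrel{\rm(a)}{\ge}\|\re u\wedge\im u\|=|\alpha|\,\|\xi\|\\
&\stackrel{\rm(b)}{\ge}c\|\xi\|^2\stackrel{\rm(c)}{\ge}\frac c3\|u\|^2.
\end{align}
Here, (a) holds because the components of $\re u$ and $\im u$ along the last axis are parallel; (b) follows from $\alpha^2\ge\re G_a(\rmi\xi)$ and~\eqref{eq:lower}; and (c) follows from $\|u\|^2=\|\xi\|^2+|G_a(\rmi\xi)|$ and~\eqref{eq:upper}. The part of $V$ with $\|\xi\|\le1$ is compact, so
\begin{equation}
\label{eq:growth}
|z_n|\le C(1+\|z'\|),\qquad z\in V.
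\end{equation}

In particular, the projection $z\mapsto z'$ is proper on $V$. An analytic subset of $\bbC^n$ of pure dimension $n-1$ with this property is the zero set of a monic polynomial in $z_n$ whose coefficients are entire in $z'$. The degree is the number of points in each fiber over a dense open set of $z'$~\cite[Ch.~1]{Chirka}.

We compute the fiber over $z'=0$. If $z=F(a,\xi)$ and $z'=0$, then $\re z$ lies on the last axis and outside the interior of $\cC$. By~\eqref{eq:inverse}, $a=a_\pm$. Since $\im z$ is then normal to $M$ at $a$, we get $\xi=0$. The fiber is thus $\{a_-,a_+\}$. Near each of these points, $V$ is a graph over $z'$ by Lemma~\ref{lem:complex}. By properness, all nearby fibers have exactly two points. Hence
\begin{equation}
V=\{z:z_n^2+c_1(z')z_n+c_2(z')=0\}.
\end{equation}
By~\eqref{eq:growth} and Liouville's theorem, $c_j$ is a polynomial of degree at most $j$. Its coefficients are real, because both roots are real for real $z'$ near $0$. So $M=V\cap\bbR^n$ is a compact quadric hypersurface, that is, an ellipsoid.

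Let $R_1,\dots,R_n$ be its semi-axes. Let $a$ be an endpoint of the $j$-th axis, and let $e$ be the unit direction of the $l$-th axis, $l\ne j$. Then $f_a(te)=R_j\big(1-\sqrt{1-t^2/R_l^2}\big)$ for small $t$. By analytic continuation and~\eqref{eq:upper}, for all real $t$,
\begin{equation}
R_j^2\Big(\sqrt{1+t^2/R_l^2}-1\Big)^2=G_a(\rmi te)\le t^2.
\end{equation}
Letting $t\to\infty$ gives $R_j\le R_l$. As $j$ and $l$ are arbitrary, all semi-axes are equal.
\end{proof}

Lemmas~\ref{lem:split} and~\ref{lem:sphere} give 3)~$\Rightarrow$~4), and Theorem~\ref{thm:hyp} is proved.

\appendices

\section{Proof of Lemma~\ref{lem:dens}}
\label{app:dens}
Let $\chi:\bbR^n\to[0,1]$ be continuous with compact support. Set $u=\chi p$, $A=\int u\,\rmd\sigma$, and $u_\lambda(x)=\int g_\lambda(x-y)u(y)\sigma(\rmd y)$. On a small ball, $M$ is a graph over a tangent space with Jacobian close to one, and projecting onto that space does not increase distances. Hence
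\begin{equation}
\label{eq:kernel}
\int g_\lambda(x-y)\chi(x)\sigma(\rmd x)\le\chi(y)+o(1),
\end{equation}
uniformly in $y\in\bbR^n$. Moreover, $g_\lambda$ is an approximate identity on $M$, so $u_\lambda\to u$ in $L^1$ on compact sets, and $\sqrt{uu_\lambda}\to u$ in $L^1(\sigma)$.

Integrating~\eqref{eq:KKT} against $u(y)\sigma(\rmd y)$ gives $\int pu_\lambda/q_\lambda\,\rmd\sigma\le A$. Averaging~\eqref{eq:kernel} over $\sfY_\lambda$, which converges to $\sfX$, gives $\int\chi q_\lambda\,\rmd\sigma\le A+o(1)$. Therefore,
\begin{align}
&\int\Big(\sqrt{pu_\lambda/q_\lambda}-\sqrt{\chi q_\lambda}\Big)^2\rmd\sigma\notag\\
&\qquad\le2A+o(1)-2\int\sqrt{uu_\lambda}\,\rmd\sigma\to0.
\end{align}
Multiplying the difference by $\sqrt{\chi q_\lambda}$ and using the Cauchy--Schwarz inequality, we get $\int|\sqrt{uu_\lambda}-\chi q_\lambda|\,\rmd\sigma\to0$. Thus $\chi q_\lambda\to\chi p$ in $L^1(\sigma)$, which proves the lemma.

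\section{Proof of Lemma~\ref{lem:normal}}
\label{app:normal}
Let $y\in S_\lambda\cap B$, and let $\bbE_y$ denote expectation given $\sfY_\lambda=y$. At the point $y+t/(2\lambda)$, the inequality~\eqref{eq:KKT} reads
\begin{equation}
\label{eq:subG}
\bbE_y\big[\rme^{\langle t,\sfX-y\rangle}\big]\le\rme^{\|t\|^2/(4\lambda)},\qquad t\in\bbR^n.
\end{equation}
Expanding at $t=0$ gives $\bbE_y[\sfX]=y$ and $\bbE_y[\|\sfX-y\|^2]\le n/(2\lambda)$, in agreement with the centroid and stability conditions in~\cite{Rose}. In particular, $\|y-\bar y\|^2\le n/(2\lambda)$. So, for large $\lambda$, the point $\bar y$ is unique and lies in a fixed compact set. By~\eqref{eq:subG}, each moment of $\sfZ=\sqrt\lambda(\sfX-\bar y)$ under $\bbE_y$ is bounded uniformly in $\lambda$ and $y$. We have
\begin{align}
\lambda(y-\bar y)&\stackrel{\rm(a)}{=}\lambda\,\bbE_y\big[\pi_{\bar y}^\perp(\sfX-\bar y)\big]\\
&\stackrel{\rm(b)}{=}\tfrac12\bbE_y\big[\II_{\bar y}(\pi_{\bar y}\sfZ)\big]+o(1),\label{eq:shift}
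\end{align}
uniformly in $y$. Here, (a) holds because $y-\bar y$ is normal to $M$ at $\bar y$. Step (b) follows from~\eqref{eq:II} and the moment bounds, since the remainder is $o(\|x-\bar y\|^2)$ near $\bar y$ and $O(\|x-\bar y\|^2)$ on all of $M$. This shows that $\epsilon_\lambda\le C$.

Next, define
\begin{equation}
\Delta_\lambda(y)=\int_{B(y,1)}\Big|\frac{p(x)}{q_\lambda(x)}-1\Big|\,g_\lambda(x-y)\,\sigma(\rmd x).
\end{equation}
Then $\bbE[\Delta_\lambda(\sfY_\lambda)1_B(\sfY_\lambda)]$ is at most the integral of $|p-q_\lambda|$ over a fixed compact set. It tends to zero by Lemma~\ref{lem:dens}.

Consider any sequences $\lambda\to\infty$ and $y\in S_\lambda\cap B$ with $\Delta_\lambda(y)\to0$, and any subsequence along which $y$ converges, say to $a\in M$. By~\eqref{eq:shift}, $\sqrt\lambda(y-\bar y)\to0$. Hence the image of $1_{B(y,1)}(x)g_\lambda(x-y)\sigma(\rmd x)$ under $x\mapsto\sqrt\lambda(x-\bar y)$ converges weakly to the centered Gaussian law with covariance $\pi_a/2$. Since $\Delta_\lambda(y)\to0$, so does the conditional law of $\sfZ$. By the moment bounds, the right side of~\eqref{eq:shift} tends to $H_a/4$, and so $\epsilon_\lambda(y)\to0$.

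Thus $\epsilon_\lambda(y)$ is uniformly small when $\lambda$ is large and $\Delta_\lambda(y)$ is small. It follows that $\epsilon_\lambda(\sfY_\lambda)\to0$ in probability, and also in mean because $\epsilon_\lambda$ is bounded.

\section{Proof of Proposition~\ref{prop:pos}}
\label{app:pos}
After a dilation or a translation, $M$ is either the unit sphere or $\{\omega\omega^*-I_m/m:\omega\in\bbF^m,\ \|\omega\|=1\}$. All points of $M$ have the same norm, which we denote by $R$, and the uniform law $P$ has mean zero. For $\theta$ in the span of $M$, let
\begin{equation}
P_\theta(\rmd x)=\rme^{\langle\theta,x\rangle-\psi(\theta)}P(\rmd x),
\end{equation}
where $\psi(\theta)$ normalizes the total mass to one. By symmetry, $\psi(\kappa u)$ is the same for all $u\in M$. Let $\beta=\dim_\bbR\bbF$.

For the sphere, the next lemma is the classical exit law construction~\cite{Kent,PY}. For the projective spaces, we replace Brownian motion by an Ornstein--Uhlenbeck process.

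\begin{lemma}
\label{lem:mix}
For $0\le\kappa_1\le\kappa_2$, there is a Markov kernel $K$ on $M$ such that $P_{\kappa_1u}=\int P_{\kappa_2u'}K(u,\rmd u')$ for all $u\in M$.
\end{lemma}
\begin{proof}
For $x$ on the sphere, let $\varphi_x(z)=\rme^{\langle x,z\rangle}$ on $\bbR^n$, $\mathcal L=\nabla^2$, and $c=1$. For $x=\omega\omega^*-I_m/m$, let $\varphi_x(z)=\rme^{|\omega^*z|^2}$ on $\bbF^m$, $\mathcal L=\nabla^2-2\langle z,\nabla\rangle$, and $c=2\beta$. In both cases, differentiation gives $\mathcal L\varphi_x=c\varphi_x$.

Let $r_i=\kappa_i$ in the first case and $r_i=\sqrt{\kappa_i}$ in the second. Start the diffusion $\sfZ_t$ with generator $\mathcal L$ at a point $z$ of norm $r_1$, and let $\tau$ be the first time that its norm is $r_2$. By optional stopping,
\begin{equation}
\varphi_x(z)=\bbE\big[\rme^{-c\tau}\varphi_x(\sfZ_\tau)\big]\qquad\text{for all }x\in M.
\end{equation}
For $\|z\|=r_i$, the function $x\mapsto\varphi_x(z)$ is proportional to the density of $P_{\kappa_iu}$, where $u\in M$ is given by the direction of $z$. So $P_{\kappa_1u}$ is a mixture of the laws $P_{\kappa_2u'}$ with nonnegative weights. Integrating over $x$ shows that the weights have total mass one.
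\end{proof}

The second lemma is a form of the uniaxial symmetry known for the Maier--Saupe model of liquid crystals~\cite{FS,WH}. We include a direct proof.

\begin{lemma}
\label{lem:axial}
If $\|\theta\|=\kappa R$, then $\psi(\theta)\le\psi(\kappa u)$ for $u\in M$.
\end{lemma}
\begin{proof}
For the sphere and for $m=2$, every such $\theta$ lies in $\kappa M$. Let $m\ge3$, and let $\theta$ maximize $\psi$ over the traceless Hermitian matrices of norm $\kappa R$. In terms of its eigenvalues, $\rme^{\psi(\theta)}=\bbE[\exp\sum_j\theta_j\sfW_j]$, where $\sfW$ is Dirichlet with all parameters $\beta/2$.

Vary three eigenvalues while fixing their sum and their sum of squares, and let $t_1,t_2,t_3$ be their deviations from their mean. Given the other $m-3$ weights, the objective is a positive multiple of $\bbE[\exp(s\sum_{j\le3}t_j\sfW_j')]$, where $s>0$ and $\sfW'$ is Dirichlet with three parameters $\beta/2$. The $l$-th moment of $\sum_jt_j\sfW_j'$ is a positive multiple of the coefficient of $z^l$ in
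\begin{equation}
\prod_{j\le3}(1-t_jz)^{-\beta/2}=(1-A_2z^2-A_3z^3)^{-\beta/2},
\end{equation}
where $A_2=\frac12\sum_jt_j^2$ is fixed and $A_3=t_1t_2t_3$ ranges over a symmetric interval. Each such coefficient is a polynomial in $A_3$ with nonnegative coefficients, and for $l=3$ it equals $\beta A_3/2$.

Hence $A_3$ must be maximal, which means that the two smaller $t_j$ are equal. This holds for every triple, so the $m-1$ smallest eigenvalues coincide, and $\theta\in\kappa M$.
\end{proof}

By symmetry, $P_{\kappa u}$ has mean $b(\kappa)u$, where $b(\kappa)R^2=\frac{\rmd}{\rmd\kappa}\psi(\kappa u)$. The function $b$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. Define $J$ on $[0,1)$ by
\begin{equation}
J\big(b(\kappa)^2\big)=\mathrm{KL}(P_{\kappa u}\|P)=\kappa b(\kappa)R^2-\psi(\kappa u),
\end{equation}
where $\mathrm{KL}$ is relative entropy. Then $J$ is continuous and increasing, with $J(0)=0$ and $J(1^-)=\infty$. Let $\breve J$ be its convex envelope.

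Suppose that $P'\ll P$ has a mean of norm $b(\kappa)R$, and take $\theta$ of norm $\kappa R$ in the direction of this mean. The Donsker--Varadhan inequality and Lemma~\ref{lem:axial} give
\begin{equation}
\mathrm{KL}(P'\|P)\ge\kappa b(\kappa)R^2-\psi(\theta)\ge J\big(b(\kappa)^2\big).
\end{equation}
We apply this to the law of $\sfX$ given $\sfY$. Since the distortion is at least $R^2-\bbE[\|\bbE[\sfX|\sfY]\|^2]$, Jensen's inequality yields
\begin{equation}
\label{eq:RDlower}
\sfR(D)\ge\breve J(1-D/R^2),\qquad0<D\le R^2.
\end{equation}

It suffices to verify~\eqref{eq:def} for $0<D_2\le D_1\le R^2$. The set $\{J=\breve J\}$ is closed in $[0,1)$, contains $0$, and accumulates at $1$, and $\breve J$ is affine on each of its gaps. Let $\sfT_i$ have mean $1-D_i/R^2$ and be supported on the nearest points of this set below and above that mean (a single point if the mean is in the set). Then $\bbE[J(\sfT_i)]=\breve J(1-D_i/R^2)$, and the two variables can be coupled so that $\sfT_1\le\sfT_2$.

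Define $\kappa_i$ by $b(\kappa_i)^2=\sfT_i$. Draw $\sfU_1\sim P$ independently of $(\kappa_1,\kappa_2)$, then $\sfU_2$ from the kernel of Lemma~\ref{lem:mix}, and then $\sfX\sim P_{\kappa_2\sfU_2}$. Set $\sfY_i=b(\kappa_i)\sfU_i$, which is a one-to-one function of $\kappa_i\sfU_i$.

By construction, $\sfX\to\sfY_2\to\sfY_1$ is a Markov chain, the law of $\sfX$ given $\sfY_i$ is $P_{\kappa_i\sfU_i}$, and $\sfX\sim P$. Consequently,
\begin{align}
\bbE[\|\sfX-\sfY_i\|^2]&=R^2(1-\bbE[\sfT_i])=D_i,\\
I(\sfX;\sfY_i)&=\bbE[J(\sfT_i)]=\breve J(1-D_i/R^2).
\end{align}
By~\eqref{eq:RDlower}, both layers are optimal. This proves Proposition~\ref{prop:pos}.

\end{document}
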